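\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\X}{\mathbb{X}}
\newcommand{\xs}{x^\star}
\newcommand{\cL}{\mathcal{L}}

\title{Optimal-Order Convergence of a Self-Weighted Gossip-based Gauss-Newton Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Gossip-based Gauss-Newton (GGN) algorithm of Li and Scaglione solves non-linear least squares problems over a time-varying network, up to an error floor. In this paper we propose a variant with the same linear gossip and the same message size, in which each agent weights its linearization according to a certified bound on its error. It converges exactly, and from a larger region. Down to the level of the residual, and hence forever when the residual is zero, its error decays doubly exponentially in the number of exchanges. We also prove a matching lower bound for each network and each placement of the measurements: in this regime no algorithm, even with unlimited messages, can save more than a constant number of exchanges in the worst case. For zero residual, the optimal order is also attained under random gossip with link failures.
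\end{abstract}

\section{Introduction}

Non-linear least squares (NLLS) problems arise in power system state estimation and in localization, where the measurements belong to agents spread over a network. The Gauss-Newton method suits them because it needs only first derivatives, yet converges quadratically until the error is comparable to the residual \cite{ds}. Gossip averaging converges only linearly. We ask how much of the quadratic convergence survives when all communication is by gossip.

Li and Scaglione \cite{ls} introduced the GGN algorithm, in which the agents average their gradients and Gauss-Newton Hessians between updates. Their main result \cite[Theorems 1 and 2]{ls} bounds the limiting error by a positive constant, provided that the initial point is close to a stationary point and the number of exchanges per update tends to infinity fast enough. A similar perturbation analysis was applied to a diffusion scheme in \cite{wu}.

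Later work, mostly on convex problems, obtained exact convergence. Newton-Raphson consensus \cite{nrc} converges linearly. With $m$ exchanges per update, the method of \cite{liu} has local rate $\lambda^{m/2}$, where $\lambda$ is the mixing rate, so its guarantee is linear in the number of exchanges. The recent method of \cite{hu} has order $3/2$ per update, conditionally on a relative accuracy of the gossip. In \cite{dan}, linear consensus is identified as an obstacle to superlinear convergence and is replaced by flooding. This gives quadratic convergence on a fixed graph of $I$ agents with unique identifiers, at $I-1$ rounds per Newton step. These methods do not need a small residual, and their guarantees do not benefit from one.

We show that linear gossip is no obstacle in the regime where Gauss-Newton is itself quadratic. For the proposed Self-Weighted GGN (SW-GGN) algorithm we prove three results.
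\begin{enumerate}
\item It converges exactly, from a larger region than that of \cite{ls}. Above the residual level it has error at most $2^{-2^k}$ after $T_k+O(1)$ exchanges (Theorem~\ref{main}). Here $T_k=O(k)$ is a combinatorial quantity, determined by the links and by which sets of agents can jointly observe the state. It does not depend on the gossip weights.
\item Every distributed algorithm needs $T_k-O(1)$ exchanges in the worst case (Theorem~\ref{lower}).
\item For zero residual, the optimal order is attained almost surely under random gossip with link failures (Theorem~\ref{random}). That protocol is studied in \cite{ls} only by simulation.
\end{enumerate}
Below the residual level we obtain linear convergence by a standard tracking device, and we claim no optimality there.

Several ingredients are borrowed. Gossip on least squares information pairs appears in \cite{xbl}. Our non-linear pair and its tracking are the Gauss-Newton form of those in \cite{nrc}. Convex combinations of quadratic constraints come from ellipsoidal estimation \cite{schweppe}, and the use of unfinished consensus under collective observability from \cite{bc}. Linearizations taken at different points yield superlinear convergence in the centralized incremental method of \cite{ign}. The definition of $T_k$ adapts the information levels of \cite{vl}, and the lower bound uses a truncated-oracle argument of the kind in \cite{wood}. To our knowledge, the self-weighting rule and the matching bounds are new.

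\textbf{Synopsis:} Section~\ref{problem} states the problem and Section~\ref{algo} the algorithm. Section~\ref{analysis} gives the upper and lower bounds, which Section~\ref{appl} evaluates in two applications. The proofs are in the appendices.

\textbf{Notation:} $\|\cdot\|$ is the Euclidean or spectral norm, $\lambda_{\min}$ the smallest eigenvalue, and $P_\X$ the projection onto $\X$. Arithmetic and communication are exact, as in \cite{ls}.

\section{Problem Statement}\label{problem}

Let $\X\subset\mathbb{R}^N$ be compact and convex. We minimize $\|g(x)\|^2$ over $\X$, where $g$ is continuously differentiable with Jacobian $G$.

\begin{assumption}\label{a1}
On $\X$, the Jacobian $G$ is $\omega$-Lipschitz and has full column rank, with singular values in $[\sigma_{\min},\sigma_{\max}]$ and $\sigma_{\min}>0$. The point $\xs\in\X$ satisfies $G(\xs)^Tg(\xs)=0$ and $\epsilon_{\min}\triangleq\|g(\xs)\|\le\epsilon$.
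\end{assumption}

The bounds $\omega,\sigma_{\min},\sigma_{\max},\epsilon$ are known. We measure $x$ in units of $\sigma_{\min}/\omega$ and $g$ in units of $\sigma_{\min}^2/\omega$. Thus, unless stated otherwise,
\[
\omega=\sigma_{\min}=1,\qquad K\triangleq\sigma_{\max}\ge1 .
\]

\subsection{The Centralized Step}
The linearization $L(x;z)=g(z)+G(z)(x-z)$ satisfies $\|L(x;z)-g(x)\|\le\frac12\|x-z\|^2$ on $\X$. The unconstrained minimizer $z^+$ of $\|L(\cdot;z)\|$ obeys
\[
z^+-\xs=-[G(z)^TG(z)]^{-1}G(z)^TL(\xs;z).
\]
Since $G(z)^Tg(\xs)=[G(z)-G(\xs)]^Tg(\xs)$, this gives the classical estimate (cf.\ \cite{ds})
\begin{equation}\label{central}
\|z^+-\xs\|\le\tfrac12\|z-\xs\|^2+\epsilon\|z-\xs\|.
\end{equation}

\subsection{Distributed Formulation}
Agent $j\in\{1,\dots,I\}$ holds a block $g_j$ of $g$, with Jacobian $G_j$ and linearization $L_j$. Each $G_j$ is $1$-Lipschitz with norm at most $K$, and
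\begin{equation}\label{lin}
\|L_j(\xs;z)\|\le\tfrac12\|z-\xs\|^2+\epsilon .
\end{equation}
Define the \emph{information pair} $F_j(z)=(H_j(z),h_j(z))$ by
\[
H_j(z)=G_j(z)^TG_j(z),\qquad h_j(z)=H_j(z)z-G_j(z)^Tg_j(z).
\]
Then $\|L_j(x;z)\|^2=x^TH_j(z)x-2h_j(z)^Tx+\text{const}$. A pair has $N(N+1)$ entries, like a GGN message.

The error floor of GGN cannot be removed by a better analysis. Take $g_1(x)=x-1$, $g_2(x)=x+1$, $\X=[-1,1]$, and a fixed symmetric weight matrix with second eigenvalue $\lambda\in(0,1)$. Start both agents at $\xs=0$. With step-size $\alpha\in(0,1]$ and $\ell_k$ exchanges at update $k$, the GGN iterates are $\pm d_k$, where $1-d_{k+1}=(1-\alpha\lambda^{\ell_k})(1-d_k)$. They move away from $\xs$ under every schedule, so the algorithm must be changed.

\section{Self-Weighted GGN Algorithm}\label{algo}

Time $t$ counts exchanges. In exchange $t\ge1$, agent $i$ forms the combination $\sum_jW_{ij}(t)u_j$ of the messages $u_j$. Its estimate after that exchange is $x_i^t\in\X$, and
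\[
e(t)\triangleq\max_i\|x_i^t-\xs\|.
\]
The algorithm has two parameters, a margin $\gamma\in(0,1/3]$ and a block length $\ell$.

\subsection{Local Update Model}

\subsubsection{Self-weighted updates}
Agent $i$ keeps a pair $(H_i^t,h_i^t)$, which is zero at the starting time $t_0$, and a radius $\delta_i^t>0$. Put
\[
w(\delta)=(\delta^2/2+\epsilon)^{-2}.
\]
Given $a_t\in(0,1]$, exchange $t>t_0$ computes
\begin{equation}\label{sw1}
(H_i^t,h_i^t)=\sum_jW_{ij}(t)\Big[(1-a_t)(H_j^{t-1},h_j^{t-1})+a_t\,w(\delta_j^{t-1})F_j(x_j^{t-1})\Big].
\end{equation}
If $\lambda_{\min}(H_i^t)>(\delta_i^{t-1})^{-2}$, the agent sets
\begin{equation}\label{sw2}
x_i^t=P_\X\big[(H_i^t)^{-1}h_i^t\big],\qquad \delta_i^t=\lambda_{\min}(H_i^t)^{-1/2}.
\end{equation}
Otherwise it keeps its estimate and radius. A more accurate linearization receives a much larger weight, so it can dominate older information without waiting for that information to be averaged away.

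\subsubsection{Tracking updates}
The agents first apply $\ell$ exchanges to their estimates, obtaining $z_i^0$. Then, for $m=0,1,\dots$, agent $i$ adds $F_i(z_i^m)-F_i(z_i^{m-1})$ to its pair (for $m=0$ it sets the pair to $F_i(z_i^0)$). A block of $\ell$ exchanges turns the pairs into $(\hat H_i^m,\hat h_i^m)$, and the estimate becomes
\[
z_i^{m+1}=P_\X\big[(\hat H_i^m)^{-1}\hat h_i^m\big].
\]

\subsection{Network Gossiping Model}
For $s<t$ let $\Phi(t,s)=W(t)\cdots W(s+1)$.

\begin{assumption}\label{a2}
Each $W(t)$ is doubly stochastic with a positive diagonal, and its non-zero entries are at least $\eta>0$.
\end{assumption}

\begin{assumption}\label{a3}
For all $i$ and all $s\ge0$,
\[
\sum_j\Big|\Phi_{ij}(s+\ell,s)-\frac1I\Big|\le\mu\triangleq\frac{\gamma^2}{6000I^2K^3}.
\]
\end{assumption}

This covers the model of \cite{ls}, in which the $W(t)$ are symmetric and each edge of some connected graph is active at least once in every $L$ exchanges. In that model, \cite[Proposition 1]{no} gives, with $L_0=(I-1)L$,
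\[
\Big|\Phi_{ij}(t,s)-\frac1I\Big|\le2\,\frac{1+\eta^{-L_0}}{1-\eta^{L_0}}\,(1-\eta^{L_0})^{(t-s-1)/L_0},
\]
so a suitable $\ell$ exists. Since $\mu\le1/(2I)$, Assumptions~\ref{a2} and \ref{a3} imply
\begin{equation}\label{pos}
\Phi_{ij}(t,s)\ge1/(2I)\qquad\text{whenever }t-s\ge\ell .
\end{equation}

\medskip\noindent\textbf{Algorithm 1 (SW-GGN).} Let $k_\epsilon$ be the least integer $k\ge0$ with $2^{-2^k}\le128I\epsilon$, or $\infty$ if $\epsilon=0$. Put
\[
t_0=\ell\big(1+\lceil\gamma^{-1}\ln(32\sqrt I)\rceil\big),\qquad t_\epsilon=t_0+2\ell k_\epsilon .
\]
\begin{enumerate}
\item Until time $t_0$, run tracking updates.
\item From $t_0$ to $t_\epsilon$, run \eqref{sw1}--\eqref{sw2} with $a_t=1/(4\ell)$ and $\delta_i^{t_0}=1/(16\sqrt I)$.
\item At time $t_\epsilon$, restart the tracking updates from the current estimates.
\end{enumerate}
The agents need no identifiers and no knowledge of the topology beyond $I$ and $\ell$.

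\section{Convergence Analysis}\label{analysis}

\subsection{Error Recursion Analysis}
The first lemma governs stages 1 and 3.

\begin{lem}\label{track}
Let Assumptions~\ref{a1}--\ref{a3} hold. Let $\rho>0$ satisfy $\epsilon+\rho/2\le1-2\gamma$ and $\rho\ge2\gamma\epsilon$. If tracking starts from estimates within $\rho$ of $\xs$, then it is well defined, and $\|z_i^m-\xs\|\le\rho(1-\gamma)^m$ for all $i,m$.
\end{lem}
\begin{proof}See Appendix~\ref{ptrack}.\end{proof}

For stage 2, unrolling \eqref{sw1} gives
\begin{equation}\label{unroll}
(H_i^t,h_i^t)=\sum_j\sum_{s=t_0}^{t-1}c_{ij}(t,s)\,w(\delta_j^s)F_j(x_j^s),\qquad
c_{ij}(t,s)=\Phi_{ij}(t,s)\,a_{s+1}\prod_{u=s+2}^t(1-a_u).
\end{equation}
Let $A_j=G_j(\xs)$. For a set $S$ of agents let $\sigma_S=\lambda_{\min}(\sum_{j\in S}A_j^TA_j)^{1/2}$, and call $S$ \emph{observable} if $\sigma_S>0$. The set of all agents has $\sigma_S\ge1$.

\begin{lem}\label{cert}
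Let Assumptions~\ref{a1} and \ref{a2} hold, and let $\|x_i^{t_0}-\xs\|\le\delta_i^{t_0}$ for all $i$. Under \eqref{sw1}--\eqref{sw2}:
\begin{enumerate}
\item[(a)] The radii are non-increasing in $t$, and $\|x_i^t-\xs\|\le\delta_i^t$.
\item[(b)] Fix $(i,t)$, an observable set $S$, and numbers $p>0$ and $0<d\le\sigma_S/(2\sqrt I)$. Suppose that $\sum_{s:\,\delta_j^s\le d}c_{ij}(t,s)\ge p$ for each $j\in S$. Then
\[
\delta_i^t\le\frac{d^2+2\epsilon}{\sigma_S\sqrt p}.
\]
\end{enumerate}
\end{lem}
\begin{proof}See Appendix~\ref{pcert}.\end{proof}

In the recursion of \cite{ls}, unfinished gossip is an additive perturbation. Here it contributes only the factor $p^{-1/2}$, which does not affect the order of convergence.

\subsection{Observability Depth and the Main Theorem}
Call $(i,t)$ an \emph{event}, and write $(j,s)\prec(i,t)$ if $s<t$ and $\Phi_{ij}(t,s)>0$. This relation is transitive, and $(i,s)\prec(i,t)$ whenever $s<t$. Given a starting time $u$, let $\cL_0(u)$ consist of all events with $t\ge u$, and define
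\begin{align*}
S_k(i,t)&=\{j:\ (j,s)\prec(i,t)\text{ for some }(j,s)\in\cL_k(u)\},\\
\cL_{k+1}(u)&=\{(i,t):\ S_k(i,t)\text{ is observable}\}.
\end{align*}
In words, an agent reaches depth $k+1$ once it has heard from an observable set of agents that had reached depth $k$. Let $T_k(u)$ be the first $t$ such that $(i,t)\in\cL_k(u)$ for all $i$. We omit $u$ when $u=0$.

The map from $\cL_k(u)$ to $\cL_{k+1}(u)$ preserves inclusion. By induction, the sets $\cL_k(u)$ decrease with $k$, are closed upward under $\prec$, and contain only events with $t\ge u+k$. In particular $\cL_u\subset\cL_0(u)$, so $T_k(u)\le T_{k+u}$. Under Assumption~\ref{a3}, \eqref{pos} then gives
\begin{equation}\label{shift}
T_{k+1}\le T_k+\ell,\qquad T_k(u)\le T_k+u\ell .
\end{equation}

Let $\sigma_*$ be the minimum of $1$ and of $\sigma_S$ over all observable $S$. The following quantities are used only in the analysis:
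\[
B=\frac{4\sqrt{I\ell\eta^{-\ell}}}{\sigma_*},\qquad k_1=\lceil\log_2\log_2B^2\rceil,\qquad t_1=t_0+2\ell k_1 .
\]

\begin{thm}[Exact convergence with a doubly exponential phase]\label{main}
Let Assumptions~\ref{a1}--\ref{a3} hold, and suppose that
\begin{equation}\label{basin}
\epsilon+e(0)/2\le1-3\gamma .
\end{equation}
Then the SW-GGN estimates converge to $\xs$, with the following bounds.
\begin{enumerate}
\item[(a)] For all $k\ge0$ and $t\ge T_k(t_1)+2\ell$,
\[
e(t)\le\max\big\{2^{-2^k},\ 16\sqrt I\,\epsilon\big\}.
\]
\item[(b)] If $\epsilon>0$, then for all $m\ge0$ and $t\ge t_\epsilon+(m+1)\ell$,
\[
e(t)\le16\sqrt I\,\epsilon\,(1-\gamma)^m .
\]
\end{enumerate}
\end{thm}
\begin{proof}See Appendix~\ref{pmain}.\end{proof}

In the original units, with $\epsilon=\epsilon_{\min}$, condition \eqref{basin} holds for some $\gamma$ exactly when
\[
e(0)<\frac{2\sigma_{\min}}{\omega}-\frac{2\epsilon_{\min}}{\sigma_{\min}}.
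\]
This is the radius given by the centralized estimate \eqref{central}. For every step-size, the radius $\rho_{\max}$ of \cite[Theorem 1]{ls}, when positive, is below $2\sigma_{\min}/\omega-2\sqrt2\,\epsilon_{\min}/\sigma_{\min}$. Theorem~\ref{main} also needs neither a common initial point nor a growing number of exchanges per update.

The agents need not know whether the residual vanishes. At twice the message size, they can run from $t_0$ onward a second copy of stage 2 with $\epsilon=0$. Each agent reports the projection of the second estimate onto the ball around the first whose radius is guaranteed by Lemma~\ref{track} or \ref{cert}. This ball contains $\xs$, and the proof of Theorem~\ref{main} bounds its radius. Hence both bounds hold up to a factor $2$, and (a) holds with $\epsilon=0$ whenever $\epsilon_{\min}=0$.

\subsection{A Matching Lower Bound}
A \emph{distributed algorithm} is any measurable procedure of the following form. At time $t$, agent $i$ uses its state to choose an estimate $x_i^t$ and a query point in $\X$, at which it learns $g_i$ and $G_i$. Its state at time $t+1$ is an arbitrary function of the states and answers at time $t$ of the agents $j$ with $W_{ij}(t+1)>0$. The initial states may contain the whole sequence $W(\cdot)$, the matrices $A_j$, and shared random numbers.

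\begin{thm}[Lower bound]\label{lower}
Let $A_1,\dots,A_I$ be any matrices whose stack has full column rank and singular values in $(1,K)$. Let $W(\cdot)$ satisfy Assumption~\ref{a2} and $\sum_{k\ge1}2^{-k}\log T_k<\infty$. Let $\X$ be the ball of radius $r\in(0,1]$ about the origin. There is an integer $k_0$ with the following property.

For every distributed algorithm there is a problem satisfying Assumption~\ref{a1}, with $g(\xs)=0$ and $G_j(\xs)=A_j$ for all $j$, on which, with probability at least $1/2$,
\[
e(t)>2^{-2^{k+k_0}}\qquad\text{for all }k\ge1\text{ and }t<T_k .
\]
\end{thm}
\begin{proof}See Appendix~\ref{plower}.\end{proof}

By \eqref{shift}, Assumption~\ref{a3} implies the summability condition.

\begin{corollary}\label{cor}
Fix $A_j$ and $\X$ as in Theorem~\ref{lower}, let Assumptions~\ref{a2} and \ref{a3} hold, and let $x_i^0=0$ and $\epsilon+r/2\le1-3\gamma$. Consider the problems satisfying Assumption~\ref{a1} with $G_j(\xs)=A_j$. For $k>k_0$ and accuracy $2^{-2^k}\ge16\sqrt I\epsilon$, SW-GGN needs at most $T_k+(t_1+2)\ell$ exchanges. Every algorithm that succeeds with probability above $1/2$ on each problem needs at least $T_k-k_0\ell$.
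\end{corollary}
\begin{proof}Combine Theorems~\ref{main}(a) and \ref{lower} with \eqref{shift}.\end{proof}

The gap depends on the network and on the $A_j$, but not on the accuracy.

If $W(t)$ is constant, then $T_m(u)=u+T_m$. The inclusion $\cL_0(T_k)\subset\cL_k$ then gives $T_{k+m}\le T_k+T_m$, so $\tau=\lim T_k/k$ exists. Define the order of convergence per exchange as $\liminf_t(\log(1/e(t)))^{1/t}$. For zero residual, the best order that can be guaranteed is therefore exactly $2^{1/\tau}$, and SW-GGN attains it.

\subsection{Uncoordinated Random Exchanges}
Random pairwise gossip, with or without link failures, need not satisfy Assumption~\ref{a3}. For zero residual, the self-weighted updates work without any mixing bound.

\begin{thm}[Random gossip]\label{random}
Let Assumption~\ref{a1} hold with $\epsilon=0$, and let $e(0)\le1/(16\sqrt I)$. Let the $W(t)$ be i.i.d.\ and satisfy Assumption~\ref{a2}, with $\mathbb{E}W(1)$ irreducible. Run \eqref{sw1}--\eqref{sw2} from $t_0=0$ with $a_t=1/t$ and $\delta_i^0=1/(16\sqrt I)$. Then almost surely $T_k\le k^2$ for all large $k$, and there is a finite $k_2$ such that
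\[
e(t)\le2^{-2^k}\qquad\text{for all }k\ge0\text{ and }t\ge T_{k+k_2}.
\]
\end{thm}
\begin{proof}See Appendix~\ref{prandom}.\end{proof}

Theorem~\ref{lower} thus applies to almost every realization of the network, and shows that this bound is optimal up to a shift of $k$.

\section{Applications: Localization and State Estimation}\label{appl}

Consider a fixed connected undirected graph of diameter $D\ge1$. If the agents within $R\ge1$ hops of each agent form an observable set, then $T_k\le kR$ by induction. Hence $1\le\tau\le R$, and $R=D$ always qualifies.

\subsection{Source Localization}
Let sensors at non-collinear points $p_i\in\mathbb{R}^2$ measure exact ranges $d_i$ to a source, and put $g_i(x)=\|x-p_i\|^2-d_i^2$. Assumption~\ref{a1} holds, and $A_i=2(\xs-p_i)^T$. Suppose that each sensor has a neighbor that is not collinear with it and the source. Then $R=1$, and SW-GGN has order $2$ per exchange however large the network is. By comparison, a quadratic step that takes $I-1$ rounds of flooding gives order $2^{1/(I-1)}$.

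\subsection{Power System State Estimation}
In the multi-site model of \cite{ls}, let Assumption~\ref{a1} hold, and suppose that each site has a state variable that enters only its own measurements. Then only the set of all sites is observable. For sites $i,j$ at distance $D$, the event $(i,t)$ can lie in $\cL_{k+1}$ only if $(j,t-D)\in\cL_k$, and likewise with $i,j$ exchanged. Hence $T_k=kD$. Any accuracy $\Delta\in[16\sqrt I\epsilon,1/2]$ is reached in $D\log_2\log_2(1/\Delta)+O(1)$ exchanges, and the mixing rate enters only the additive constant.

\section{Conclusions}
Weighting each linearization by its certified accuracy lets linear gossip retain the quadratic phase of Gauss-Newton, at the best speed that the network and the measurements allow. The additive constants have not been optimized and can be large. The optimal rate below a non-zero residual, for messages of this size, is left open.

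\appendices

\section{Proof of Lemma~\ref{track}}\label{ptrack}
Put $\rho_m=\rho(1-\gamma)^m\le2$, and note that $\rho_{m+1}\ge\frac23\rho_m$. Define
\[
v_j(z)=h_j(z)-H_j(z)\xs=-G_j(z)^TL_j(\xs;z).
\]
Let $z,z'\in\X$ lie within distance $2$ of $\xs$. Then $\|L_j(\xs;z)\|\le3$ by \eqref{lin}, and
\[
L_j(\xs;z')-L_j(\xs;z)=[g_j(z')-L_j(z';z)]+[G_j(z')-G_j(z)](\xs-z')
\]
has norm at most $4\|z-z'\|$. On this set, therefore, $v_j$ is $7K$-Lipschitz and $H_j$ is $2K$-Lipschitz.

Let $\hat v_i^m=\hat h_i^m-\hat H_i^m\xs$, and define the gossip errors
\[
E_i^m=I\hat H_i^m-\sum_jH_j(z_j^m),\qquad f_i^m=I\hat v_i^m-\sum_jv_j(z_j^m).
\]
Exchanges preserve sums over the agents, so the pairs in block $m$ sum to $\sum_jF_j(z_j^m)$. If $\Phi$ is the matrix product of block $m$, it follows that
\begin{equation}\label{gerr}
E_i^m=\sum_j\Big(\Phi_{ij}-\frac1I\Big)\Big(E_j^{m-1}+I\big[H_j(z_j^m)-H_j(z_j^{m-1})\big]\Big).
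\end{equation}
The same identity holds for $f$, with $v_j$ in place of $H_j$. Terms with index $-1$ are zero.

Let $\theta=16\mu IK^2/\gamma$, so that $\theta\ge48\mu IK^2$. We prove by induction that, for all $i,j$,
\begin{align}
\|z_i^m-\xs\|&\le\rho_m,&\|z_i^m-z_j^m\|&\le12\theta\rho_m,\label{i1}\\
\|E_i^m\|&\le\theta,&\|f_i^m\|&\le\theta\rho_m.\label{i2}
\end{align}

\emph{Initial case.} The $z_i^0$ are convex combinations of the starting estimates and lie within $\mu\rho$ of their mean. This gives \eqref{i1}. By \eqref{gerr}, \eqref{lin} and $\rho\ge2\gamma\epsilon$, we have $\|E_i^0\|\le\mu IK^2$ and $\|f_i^0\|\le\mu IK(\epsilon+\rho)\le\mu IK\rho/\gamma$. This gives \eqref{i2}.

\emph{Induction.} Assume both claims for $m$. Put $z=z_1^m$, $H=\sum_jH_j(z)$, $v=\sum_jv_j(z)$ and $y=H^{-1}v$. Then $\lambda_{\min}(H)\ge1$, and $\|y\|\le(1-2\gamma)\rho_m$ by \eqref{central}. Let $\zeta=85IK\theta$, which is at most $\gamma/4$ by the choice of $\mu$. The Lipschitz bounds give
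\[
\|I\hat H_i^m-H\|\le\zeta,\qquad\|I\hat v_i^m-v\|\le\zeta\rho_m .
\]
Hence $I\hat H_i^m$ is invertible, with inverse of norm at most $2$. The error before projection, $y_i=(\hat H_i^m)^{-1}\hat v_i^m$, satisfies
\[
y_i-y=(I\hat H_i^m)^{-1}\big[(I\hat v_i^m-v)-(I\hat H_i^m-H)y\big].
\]
Thus $\|y_i-y\|\le4\zeta\rho_m\le\gamma\rho_m$, and $\|y_i\|\le\rho_{m+1}$. Similarly,
\[
y_i-y_j=(I\hat H_i^m)^{-1}\big[(f_i^m-f_j^m)-(E_i^m-E_j^m)y_j\big]
\]
has norm at most $8\theta\rho_m\le12\theta\rho_{m+1}$. Since $P_\X$ is non-expansive, \eqref{i1} holds for $m+1$.

Finally, $\|z_j^{m+1}-z_j^m\|\le2\rho_m$ and $\mu\le1/3$, so \eqref{gerr} gives
\[
\|E_i^{m+1}\|\le\mu(\theta+8IK)\le\theta,\qquad
\|f_i^{m+1}\|\le\mu(\theta+14IK)\rho_m\le\tfrac23\theta\rho_m\le\theta\rho_{m+1}.
\]
This is \eqref{i2} for $m+1$. \qed

\section{Proof of Lemma~\ref{cert}}\label{pcert}
(a) The radii are non-increasing by construction. Assume the error bound before time $t$, and consider the non-negative quadratic
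\[
Q(x)=\sum_{j,s}c_{ij}(t,s)\,w(\delta_j^s)\,\|L_j(x;x_j^s)\|^2=x^TH_i^tx-2(h_i^t)^Tx+\text{const}.
\]
The $c_{ij}(t,s)$ sum over $j,s$ to $1-\prod_{u=t_0+1}^t(1-a_u)\le1$. So \eqref{lin} gives $Q(\xs)\le1$. If \eqref{sw2} is applied, then $\hat x=(H_i^t)^{-1}h_i^t$ minimizes $Q$, and
\[
\lambda_{\min}(H_i^t)\,\|\hat x-\xs\|^2\le Q(\xs)-Q(\hat x)\le1 .
\]
Projection does not increase the distance to $\xs$. If \eqref{sw2} is not applied, the estimate and radius are unchanged.

(b) Fix a unit vector $v$. For $j\in S$, let $s_j$ minimize $\|G_j(x_j^s)v\|$ over the times $s\in[t_0,t)$ with $\delta_j^s\le d$. By (a), $\|G_j(x_j^{s_j})-A_j\|\le d$. Then \eqref{unroll} and the triangle inequality give
\[
v^TH_i^tv\ge p\,w(d)\sum_{j\in S}\|G_j(x_j^{s_j})v\|^2\ge p\,w(d)\big(\sigma_S-\sqrt I\,d\big)^2\ge\tfrac14p\,w(d)\,\sigma_S^2 .
\]
The claim follows, because $\delta_i^t\le\lambda_{\min}(H_i^t)^{-1/2}$ whether or not \eqref{sw2} is applied. \qed

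\section{Proof of Theorem~\ref{main}}\label{pmain}
We use an elementary fact. If $C>0$, $16C^2\epsilon\le1$, $0\le d_0\le1/(4C)$ and $0\le d_{m+1}\le C(d_m^2+2\epsilon)$, then
\begin{equation}\label{elem}
d_m\le\max\big\{2^{-2^m}/(2C),\ 4C\epsilon\big\}.
\end{equation}
This follows by induction from $d_{m+1}\le\max\{2Cd_m^2,4C\epsilon\}$ and $2C(4C\epsilon)^2\le4C\epsilon$.

Put $b=4\sqrt I$ and $\delta(t)=\max_i\delta_i^t$. Note that $128I=8b^2$.

\subsection{Stage 1}
Let $\bar\rho=2(1-\epsilon-2\gamma)$. By \eqref{basin}, $e(0)\le\bar\rho$ and $2\gamma\le\bar\rho\le2$. Lemma~\ref{track} applies with $\rho=\bar\rho$ and gives $e(t_0)\le\min\{\bar\rho,1/(4b)\}$. So Lemma~\ref{cert} applies in stage 2.

\subsection{Stage 2 over blocks}
Suppose that $k_\epsilon\ge1$, which means $16b^2\epsilon<1$. Since $(1-\frac1{4\ell})^{2\ell}\ge\frac12$,
\begin{equation}\label{clow}
c_{ij}(t,s)\ge\frac{\Phi_{ij}(t,s)}{8\ell}\qquad\text{for }1\le t-s\le2\ell .
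\end{equation}
By \eqref{pos}, the coefficients $c_{ij}(t+2\ell,s)$ with $t\le s<t+\ell$ therefore sum to at least $1/(16I)$ for each $j$. Lemma~\ref{cert}(b), with $S$ the set of all agents, yields
\begin{equation}\label{block}
\delta(t+2\ell)\le b\big(\delta(t)^2+2\epsilon\big)\qquad(t_0\le t\le t_\epsilon-2\ell).
\end{equation}
By \eqref{elem},
\begin{equation}\label{block2}
\delta(t_0+2\ell m)\le\max\big\{2^{-2^m}/(2b),\ 4b\epsilon\big\}\qquad(m\le k_\epsilon).
\end{equation}

\subsection{Stage 3 and part (b)}
Let $\epsilon>0$. If $k_\epsilon=0$, then $e(t_\epsilon)\le\bar\rho$ and $e(t_\epsilon)\le1/(4b)\le4b\epsilon$. If $k_\epsilon\ge1$, then $\epsilon<1/256$, and \eqref{block2} gives $e(t_\epsilon)\le4b\epsilon<1/16<\bar\rho$. In both cases Lemma~\ref{track} applies with $\rho=\min\{\bar\rho,4b\epsilon\}$. This proves (b), and also
\begin{equation}\label{after}
e(t)\le4b\epsilon\qquad(t\ge t_\epsilon).
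\end{equation}

\subsection{Part (a)}
Write $T=T_k(t_1)$. By \eqref{after} we may assume $t_\epsilon>T+2\ell$. Then $k_1<k_\epsilon$, so
\[
8b^2\epsilon<2^{-2^{k_1}}\le B^{-2}.
\]
Hence $16B^2\epsilon\le1$, and $\delta(t_1)\le1/(4B)$ by \eqref{block2}.

For $m\le k$, let $d_m$ be the largest $\delta_i^t$ over events $(i,t)\in\cL_m(t_1)$ with $t\le T$. Then $d_m\le1/(4B)\le\sigma_*/(2\sqrt I)$.

Take $m<k$ and $(i,t)\in\cL_{m+1}(t_1)$ with $t\le T$. Each $j$ in the observable set $S_m(i,t)$ has an event $(j,s)\in\cL_m(t_1)$ with $(j,s)\prec(i,t)$. If $s<t-\ell$, we may replace $s$ by $t-\ell$, by upward closure and \eqref{pos}. With $t-s\le\ell$, the positive entry $\Phi_{ij}(t,s)$ is at least $\eta^\ell$. By \eqref{clow}, Lemma~\ref{cert}(b) applies with $d=d_m$ and $p=\eta^\ell/(8\ell)$. It gives $d_{m+1}\le B(d_m^2+2\epsilon)$, so by \eqref{elem},
\[
\delta(T)\le d_k\le\max\big\{2^{-2^k}/(2B),\ 4B\epsilon\big\}.
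\]
If the second term is the larger one, \eqref{block} gives $\delta(T+2\ell)\le b(16B^2\epsilon^2+2\epsilon)\le3b\epsilon$. In either case $\delta(T+2\ell)\le\max\{2^{-2^k},4b\epsilon\}$. Lemma~\ref{cert}(a) and \eqref{after} extend this bound to $e(t)$ at all later times.

Convergence follows from (a) if $\epsilon=0$, and from (b) otherwise. \qed

\section{Proof of Theorem~\ref{lower}}\label{plower}

\subsection{A random problem}
Fix a smooth $\varphi:\mathbb{R}^N\to[0,1]$ that equals $1$ for $\|x\|\le1/2$ and $0$ for $\|x\|\ge1$. Let $\Lambda$ bound the norms of its gradient and Hessian. Let $A$ be the stack of the $A_j$. Choose $c\in(0,1/4]$ so small that
\[
K\Lambda c\le1,\qquad(1-\Lambda c)\lambda_{\min}(A^TA)^{1/2}\ge1,\qquad(1+\Lambda c)\|A\|\le K .
\]
For $k\ge1$ define
\[
n_k=2^{k+2}NIT_k,\qquad\beta_1=r/2,\qquad r_k=\beta_k/n_k,\qquad\beta_{k+1}=c\,r_k^2 .
\]
Let $\xi_1,\xi_2,\dots$ be independent, with $\xi_k$ uniform on the ball of radius $\beta_k$ about the origin. Put $z_k=\xi_1+\dots+\xi_k$, and let $\mathcal{B}_k$ be the closed ball of radius $r_k$ about $z_k$.

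Since $\beta_{k+1}+r_{k+1}\le r_k/2$, the ball $\mathcal{B}_{k+1}$ lies within distance $r_k/2$ of $z_k$. So $\xs=\lim z_k$ exists, lies in $\X$, and satisfies $\|\xs-z_k\|\le r_k/2$ for all $k$. For $m\ge0$ put
\[
\psi_m(x)=x-\xi_1-\sum_{k=1}^m\varphi\Big(\frac{x-z_k}{r_k}\Big)\xi_{k+1}.
\]
The first and second derivatives of the $k$-th summand have norms at most $\Lambda cr_k$ and $\Lambda c$. They vanish outside the shell $r_k/2<\|x-z_k\|<r_k$, and these shells are disjoint. Hence $\psi_m$ converges in $C^1$ to a map $\psi$ whose Jacobian is $\Lambda c$-Lipschitz and within $\Lambda c$ of the identity.

At $\xs$ every cut-off equals $1$ and has zero gradient. So $\psi(\xs)=0$, and the Jacobian of $\psi$ at $\xs$ is the identity. By the choice of $c$, the problem $g_j=A_j\psi$ satisfies Assumption~\ref{a1}, with $g(\xs)=0$ and $G_j(\xs)=A_j$. Note also that $\psi=\psi_m$ on the open complement of $\mathcal{B}_{m+1}$.

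\subsection{A truncated run}
The \emph{depth} of an event is the largest $m$ for which it lies in $\cL_m$. It is finite and does not depend on the $\xi_k$. Consider the run of the algorithm in which the query at an event $(j,s)$ of depth $m$ is answered using $A_j\psi_m$ instead of $g_j$.

Let $(i,t)$ have depth $k-1$. The set $S_{k-1}(i,t)$ is not observable, so some unit vector $v$ has $A_jv=0$ for all its members. By upward closure, the predecessors of $(i,t)$ have depth at most $k-1$. The functions used at predecessors of smaller depth are determined by $\xi_1,\dots,\xi_{k-1}$. Those used at predecessors of depth $k-1$ are determined by these vectors and by $A_j\xi_k$ for $j\in S_{k-1}(i,t)$.

Condition on the random numbers of the algorithm and on $\xi_1,\dots,\xi_{k-1}$. The estimate and the query point at $(i,t)$ are then functions of the projection of $\xi_k$ onto $v^\perp$. For a given one of these two points to lie in $\mathcal{B}_k$, the coordinate $v^T\xi_k$ must fall in an interval of length $2r_k$ determined by that projection.

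Let $V_N$ be the volume of the unit ball in $\mathbb{R}^N$, with $V_0=1$. An inscribed double cone shows that $V_N\ge2V_{N-1}/N$. The probability that the point lies in $\mathcal{B}_k$ is thus at most
\[
\frac{2r_kV_{N-1}\beta_k^{N-1}}{V_N\beta_k^N}\le\frac N{n_k}.
\]
There are at most $IT_k$ events of depth $k-1$, and $\sum_{k\ge1}2IT_kN/n_k=1/2$. So with probability at least $1/2$, for every $k$, all estimates and query points at events of depth $k-1$ lie outside $\mathcal{B}_k$.

\subsection{The true run}
In that case every truncated answer equals the true answer, and the two runs coincide by induction on $t$. If $t<T_k$, some event $(i,t)$ has depth $m-1$ with $m\le k$. Then
\[
e(t)\ge\|x_i^t-z_m\|-\|\xs-z_m\|>r_m/2\ge c\,r_k .
\]
The numbers $u_k=\log_2(1/(cr_k))$ satisfy $u_{k+1}=2u_k+\log_2n_{k+1}$. Hence $u_k\le2^kU$, where
\[
U=\frac{u_1}2+\sum_{k\ge2}2^{-k}\log_2n_k<\infty .
\]
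Take $k_0=\lceil\log_2U\rceil$. By Fubini's theorem, for some fixed sequence $(\xi_k)$ the claimed bounds hold with probability at least $1/2$ over the random numbers of the algorithm. \qed

\section{Proof of Theorem~\ref{random}}\label{prandom}

\subsection{Mixing}
Each edge of the strongly connected graph of $\mathbb{E}W(1)$ is active with positive probability, and all diagonals are positive. So for some $n'$, with positive probability, all entries of $\Phi(n',0)$ are at least $\eta^{n'}$. Such a factor shrinks the difference between the largest and smallest entries of a vector by the factor $1-I\eta^{n'}$ at least, and preserves their mean. Hence for some $n$, with positive probability, all entries of $\Phi(n,0)$ are at least $1/(2I)$.

This last property survives multiplication on either side by doubly stochastic matrices. The probability that $\Phi(t,t-u)$ lacks it therefore decays exponentially in $u$. Put $\ell_t=\lceil C\ln t\rceil$ with $C$ large. By the Borel--Cantelli lemma, almost surely, for all large $t$,
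\begin{equation}\label{rpos}
\Phi_{ij}(t,s)\ge1/(2I)\qquad\text{for all }i,j\text{ and }s\le t-\ell_t .
\end{equation}
Fix such a realization. All $T_k$ are finite, $T_k\ge k$, and $T_{k+1}\le T_k+\sqrt{T_k}$ for large $k$. Thus $\sqrt{T_{k+1}}\le\sqrt{T_k}+1/2$, and $T_k\le k^2$ eventually.

\subsection{A linear bound}
Here $c_{ij}(t,s)=\Phi_{ij}(t,s)/t$. For large $t$, \eqref{rpos} shows that the coefficients $c_{ij}(2t,s)$ with $t\le s\le3t/2$ sum to at least $1/(8I)$ for each $j$. With $b$ and $\delta(t)$ as in Appendix~\ref{pmain}, Lemma~\ref{cert}(b) gives $b\,\delta(2t)\le(b\,\delta(t))^2$. Since $b\,\delta(t)\le1/4$ and $\delta(t)$ is non-increasing, there is $c>0$ with $\delta(t)\le2^{-ct}$ for all large $t$.

\subsection{The doubly exponential bound}
Let $d_k$ be the largest $\delta_i^t$ over $\cL_k$. Then $d_k\le\delta(k)\le2^{-ck}$ for large $k$.

Given $i$ and a large $k$, let $t$ be the first time with $(i,t)\in\cL_{k+1}$, so that $k<t\le(k+1)^2$. By \eqref{rpos} and upward closure, each $j\in S_k(i,t)$ has an event $(j,s)\in\cL_k$ with $(j,s)\prec(i,t)$ and $t-s\le\ell_t$. Lemma~\ref{cert}(b) applies with $d=d_k$ and $p=\eta^{\ell_t}/t$, and $1/p$ is bounded by a fixed power of $k$. Since the radii are non-increasing, there is $\nu>0$ with $d_{k+1}\le k^\nu d_k^2$ for all large $k$.

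The numbers $u_k=(2k)^\nu d_k$ tend to zero and eventually satisfy $u_{k+1}\le u_k^2$. Choose $k_2$ in that range with $u_{k_2}\le1/2$. Then $d_{k+k_2}\le2^{-2^k}$ for all $k\ge0$, and Lemma~\ref{cert}(a) completes the proof. \qed

\end{document}
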